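\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\mypara}[1]{\vspace*{0.05in}\noindent\textbf{#1.}$\;$}
\newcommand{\slh}{\ensuremath{\mathsf{SOLH}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Alg}{\mathbf{A}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title{Improving Privacy Amplification for Shuffled Local Hashing: Many Reports for the Price of One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shuffling strengthens the privacy of locally randomized reports. Wang et al.\ quantified this effect for local hashing when each of $n$ users sends one report. If each user sends $s$ reports, their bound and its later refinements lose a factor of order $\sqrt{s}$ in the privacy parameter, through either group privacy or composition.

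This paper removes that loss. Their bound holds, with a smaller constant, when every user reports any number $s$ of distinct values. Only universal hashing is needed. The result follows from an amplification theorem for datasets that differ in many records, which applies to any randomizer with a privacy blanket. For local hashing, it shows that the leading term of the privacy loss is set by the Euclidean distance between the two histograms. An asymptotic lower bound matches this term, including its constant. As consequences, the estimation variance and the number of fake reports needed against colluding users grow linearly in $s$ instead of quadratically.
\end{abstract}

\section{Introduction}

Differential privacy (DP) limits what a published result reveals about one person~\cite{DR}. In its central form, it requires a trusted server. Local differential privacy (LDP) has each user randomize their own data, and it pays for the weaker trust assumption with much larger error. The \emph{shuffler model}~\cite{prochlo,cheu,EFMRTT,BBGN} lies between the two. An intermediate party permutes the reports, so that the noise of all users helps to hide each one.

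Wang et al.~\cite{SOLH} adapted this model to large domains. Their method \slh{} hashes a value into $g$ buckets and perturbs the bucket with an $\epsilon_l$-LDP mechanism. Their main theorem~\cite[Theorem~3]{SOLH} states that $n$ shuffled reports are $(\epsilon_c,\delta)$-DP with
\begin{equation}\label{eq:old}
\epsilon_c=\sqrt{\frac{14\ln(2/\delta)\,(e^{\epsilon_l}+g-1)}{n-1}}.
\end{equation}
The tail estimate behind it, from~\cite{BBGN}, assumes $\epsilon_c\le1$. Later work sharpened such bounds~\cite{FMT21,FMT23,SCW,TL}, and for the change of one report the best of them are numerically close to tight.

A user often has more than one value, such as a set of visited pages or of search queries. The natural protocol sends one report for each of the user's $s$ values. Privacy must then cover $s$ simultaneous changes, and the existing bounds grow by a factor of order $\sqrt s$.

We show that this growth is unnecessary when a user's values are distinct. Under universal hashing, the reports of different values deviate from random reports in orthogonal directions. The same random reports can therefore hide all $s$ values at once. Our contributions are:
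\begin{itemize}
\item We prove~\eqref{eq:old} for \emph{every} $s\ge1$ and $\delta\le0.01$, with an additional factor $\frac{e^{\epsilon_l}-1}{e^{\epsilon_l}+g-1}<1$ (Theorem~\ref{thm:main}).
\item We give a non-asymptotic bound for many changed records and general randomizers (Theorem~\ref{thm:general}). For more independent hash families, we also give a reduction to binomial counts (Theorem~\ref{thm:counts}).
\item We prove a lower bound with the same leading constant (Theorem~\ref{thm:tight}).
\item We derive savings of a factor of order $s$ in variance and in fake reports (Proposition~\ref{prop:var} and Corollary~\ref{cor:fake}).
\end{itemize}

\section{Background}

Values come from a finite domain $\Dom$ of size $d$. We write $x_+=\max\{x,0\}$.

\subsection{Differential Privacy}

For discrete distributions $P$ and $Q$, let
\[
\mathsf{D}_\epsilon(P\|Q)=\sum_y\big(P(y)-e^\epsilon Q(y)\big)_+ .
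\]
This is the maximum of $P(E)-e^\epsilon Q(E)$ over events $E$, and post-processing cannot increase it.

\begin{definition}
$P$ and $Q$ are \emph{$(\epsilon,\delta)$-close} if $\mathsf{D}_\epsilon(P\|Q)\le\delta$ and $\mathsf{D}_\epsilon(Q\|P)\le\delta$. An algorithm is \emph{$(\epsilon,\delta)$-DP} if its output distributions are $(\epsilon,\delta)$-close on any two datasets that differ only in the data of one user.
\end{definition}

\subsection{Local Differential Privacy}

A randomizer $R$ maps each value $v$ to a distribution $R_v$ of reports. It is $\epsilon_l$-LDP if $R_v\le e^{\epsilon_l}R_{u}$ for all $u,v$.

\mypara{Local Hashing}
Fix $g\ge2$ (written $d'$ in~\cite{SOLH}) and $\epsilon_l>0$. Set
\[
Z=e^{\epsilon_l}+g-1,\quad \gamma=\frac gZ,\quad \theta=1-\gamma,\quad p=\frac{e^{\epsilon_l}}{Z}.
\]
To report $v$, draw a fresh function $H:\Dom\to[g]$ and send $\langle H,y\rangle$. Here $y=H(v)$ with probability $\theta$, and otherwise $y$ is uniform on $[g]$. This is the $\epsilon_l$-LDP randomizer of~\cite{OLH,SOLH}.

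We assume that the hash family is \emph{universal}, meaning that $\Pr[H(u)=H(v)]=1/g$ for all $u\ne v$. This is the condition that makes the usual estimator unbiased. We write $X_v(\langle H,y\rangle)=\ind{H(v)=y}$.

\section{Problem Definition and Existing Techniques}

\subsection{Problem Definition}

Each of $n$ users holds a set of $s$ distinct values. Smaller sets can be padded with distinct dummy values. Every value is randomized independently, and the server receives all $ns$ reports in uniformly random order. We call this protocol $\slh_s$, so that $\slh_1$ is the protocol of~\cite{SOLH}. Neighboring datasets may differ in a user's entire set. The server wants to estimate the number $h_v$ of users who hold each $v$.

\subsection{Privacy Amplification via Shuffling}

A bound for one report can be applied to $s$ reports in two standard ways. The first is group privacy. A shuffle of $ns$ reports improves the parameter of one report by $\sqrt s$, and changing $s$ reports multiplies it by $s$. The second is to run $s$ separate shuffles and compose them. Both lose a factor of order $\sqrt s$, as Table~\ref{tbl} shows.

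\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}\toprule
Method & Reports & $\epsilon_c$\\\midrule
\cite{SOLH} & $s=1$ & $\sqrt{14\ln(2/\delta)Z/(n-1)}$\\[2pt]
\cite{SCW} & $s=1$ & numerical\\[2pt]
Group privacy or composition & any $s$ & order $\theta\sqrt{s\ln(1/\delta)Z/n}$\\[2pt]
Theorem~\ref{thm:main} & any $s$ & $\theta\sqrt{14\ln(2/\delta)Z/n}$\\\bottomrule
\end{tabular}
\vspace{4pt}
\caption{Bounds for local hashing. The third row assumes that the best single-report bound is used.}\label{tbl}
\end{table}

\mypara{Recent Results}
Su, Cheng and Wang~\cite{SCW} show that the blanket of~\cite{BBGN} is the best decomposition for one changed report, and they evaluate it numerically. The closest work on many changed reports is by Imola, Roy Chowdhury and Chaudhuri~\cite{IRC}. They shuffle separately randomized items under metric DP. Their bound also grows as the square root of the number of items per user, and it does not distinguish distinct items from repeated ones. Theorem~\ref{thm:tight} shows that an analysis which ignores this distinction must lose $\sqrt s$.

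\section{Improving Privacy Amplification in the Shuffler Model}

We first describe the blanket of local hashing. We then state our bounds, show that they are tight, and analyze utility.

\subsection{Privacy Blanket}

Consider a randomizer with a finite output set, and a distribution $\omega$ with full support on that set. Write $\ell_v=R_v/\omega$ and $\varphi_v=\ell_v-1$. Suppose that for some $\gamma\in(0,1)$ and all $v$,
\begin{equation}\label{eq:blanket}
\gamma\le\ell_v\le\gamma+b,\qquad \E_\omega[\ell_v^2]\le\nu.
\end{equation}
With $\theta=1-\gamma$, we can write $R_v=\gamma\omega+\theta R^*_v$ for a distribution $R^*_v$. This is the blanket decomposition of~\cite{BBGN}. We call a report \emph{random} if it is drawn from $\omega$, and \emph{truthful} if it is drawn from $R^*_v$.

For local hashing, $\omega$ is the law of $\langle H,y\rangle$ with $y$ uniform and independent of $H$. Then $\ell_v=\gamma+\theta gX_v$. Universality gives $\E_\omega[X_uX_v]=1/g^2$ for $u\neq v$. Hence
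\begin{equation}\label{eq:orth}
\E_\omega[\varphi_u\varphi_v]=\theta^2(g-1)\,\ind{u=v},
\end{equation}
and~\eqref{eq:blanket} holds with $b=\theta g$ and $\nu=g$.

\subsection{Local Hashing with Many Reports}

\begin{theorem}\label{thm:main}
Let $0<\delta\le0.01$ and $n\ge14\ln(2/\delta)Z$. For every $s\ge1$ and every universal hash family, $\slh_s$ is $(\epsilon_c,\delta)$-DP, where
\[
\epsilon_c=\theta\sqrt{\frac{14\ln(2/\delta)\,(e^{\epsilon_l}+g-1)}{n}}.
\]
\end{theorem}

We derive this from a statement about general randomizers. For a list $D$ of $\bar n$ values, let $\Alg(D)$ be the result of randomizing each value, adding $n_r\ge0$ independent \emph{fake} reports from $\omega$, and shuffling. Fake reports count as random reports. We use them in Section~\ref{sec:collusion}.

\begin{theorem}\label{thm:general}
Assume~\eqref{eq:blanket}. Let $D,D'$ be lists of $\bar n$ values whose histograms differ by $\Delta\ne0$. Put $k=\|\Delta\|_1/2$ and $N=\gamma\bar n+n_r$. Let $V>0$ satisfy
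\begin{equation}\label{eq:V}
\E_\omega\Big[\Big(\sum_vw_v\Delta_v\varphi_v\Big)^2\Big]\le V\quad\text{for all }w\in[0,1]^{\Dom}.
\end{equation}
Take $L>0$ and $\eta\in(0,1)$ with $K:=(1-\eta)N>\theta k$, and set
\begin{gather*}
\rho=\frac{V(N+\theta k)}{K(K-\theta k)},\qquad \beta=\frac{bk}{K-\theta k},\\
\tau=\frac{\theta k\nu}{e\eta K}\exp\Big(-\frac{\eta^2N}{2\nu}\Big).
\end{gather*}
Then $\Alg(D)$ and $\Alg(D')$ are $(\epsilon,\ e^{-L}+(1+e^\epsilon)\tau)$-close, where
\[
\epsilon=\sqrt{2\rho L}+\rho+\beta L/3.
\]
\end{theorem}

For local hashing, \eqref{eq:orth} lets us take
\begin{equation}\label{eq:Vhash}
V=\theta^2g\,\|\Delta\|_2^2.
\end{equation}
The leading term is then proportional to $\|\Delta\|_2$, whereas group privacy gives $\|\Delta\|_1$. For generalized randomized response, $\varphi_v(y)=\theta(d\ind{y=v}-1)$, and the same $b,\nu,V$ are valid with $g=d$.

The proof is in Appendix~\ref{app:general}. Its outline is as follows. We reveal the shuffled reports one at a time. Given the past, the next report has density $1+\sum_j\pi_j\varphi_{a_j}$, where $\pi_j$ is the posterior probability that it is the report of the $j$-th changed value $a_j$. If every $\pi_j$ is at most about $1/N$, orthogonality bounds the privacy loss of the step.

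This sequential view is due to Erlingsson et al.~\cite{EFMRTT}. Feldman and Shenfeld~\cite{FS} combined it with a high-probability bound on the posterior of a single hidden element. Our new step is Lemma~\ref{lem:post}. It bounds the posterior of each of many hidden reports against the \emph{whole} blanket, although their positions are dependent.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Neighbors have $k\le s$ and $\|\Delta\|_2^2\le2s$, so we take $V=2\theta^2gs$. Let $L=\ln(2/\delta)\ge5.29$, $\eta=1/\sqrt7$, and
\[
\mu=\frac{N}{gs}=\frac nZ\ge14L.
\]
Then $\theta k/N\le1/(2\mu)<0.0068$, so $K>0.622N$ and $K-\theta k>0.615N$. It follows that
\[
\rho\le\frac{5.28\,\theta^2}{\mu},\qquad \beta\le\frac{\theta}{0.615\,\mu}.
\]
Since $\epsilon_c=\theta\sqrt{14L/\mu}$ and $14L/\mu\le1$, we obtain
\[
\sqrt{2\rho L}\le0.869\epsilon_c,\quad \rho\le0.072\epsilon_c,\quad \beta L/3\le0.039\epsilon_c.
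\]
Thus $\epsilon\le\epsilon_c\le1$. Finally,
\[
\tau\le\frac{e^{-s\mu/14}}{e\eta(1-\eta)\mu}\le0.03\,e^{-L},
\]
so $e^{-L}+(1+e^\epsilon)\tau\le2e^{-L}=\delta$.
\end{proof}

For $s=1$, the choice $V=2\theta^2g$ is valid for every hash family. Indeed, the left side of~\eqref{eq:V} is convex in $w$, and $\E_\omega[(\varphi_u-\varphi_v)^2]\le2\theta^2g$. If collision probabilities are only known to be at most $1/g$, then $\E_\omega[\varphi_u\varphi_v]\le0$ for $u\ne v$. Separating the positive and negative parts of $\Delta$ then shows that twice the value in~\eqref{eq:Vhash} is valid for every $\Delta$.

\subsection{Reduction to Binomial Counts}

With more independence, the privacy loss is bounded by that of independent counts. This bound has no error terms and no restriction on the parameters.

\begin{theorem}\label{thm:counts}
Use local hashing, with $D,D',\Delta,k$ as in Theorem~\ref{thm:general}. Suppose that the bits $X_v$ with $\Delta_v\ne0$ are independent under $\omega$. Let $M\sim n_r+\Bin(\bar n-k,\gamma)$. Given $M$, draw independent counts
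\[
C_v\sim\begin{cases}\Bin(M,1/g)+\Bin(|\Delta_v|,p),&\Delta_v>0,\\ \Bin(M+|\Delta_v|,1/g),&\Delta_v<0,\end{cases}
\]
where the two summands are independent. Let $Q$ be the law of $(M,(C_v))$, and define $Q'$ by exchanging the two cases. Then for all $\epsilon$,
\[
\mathsf{D}_\epsilon(\Alg(D)\|\Alg(D'))\le\mathsf{D}_\epsilon(Q\|Q').
\]
\end{theorem}

The proof is in Appendix~\ref{app:counts}. The hypothesis holds for $2k$-wise independent hashing. For $k=1$ it holds for every universal family, and $(Q,Q')$ is then the usual blanket reduction~\cite{BBGN,SCW}. For $k$ changes among distinct values, the bound given $M$ is a $k$-fold composition of that reduction in which every factor has all $M$ random reports.

\subsection{Tightness}

To show that the Euclidean norm is the right quantity, we now allow a user's $s$ values to repeat. Let $A,B,C$ be multisets of size $s$ with pairwise disjoint supports, and let $\Delta=A-B$. Consider the pairs of datasets in which one user changes from $A$ to $B$ and every other user holds $A$, $B$ or $C$. Let $\epsilon^*$ be the least $\epsilon\ge0$ for which the outputs on all these pairs are $(\epsilon,\delta)$-close. Put
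\[
L=\ln\frac1\delta,\qquad \rho_0=\frac{\theta^2Z\|\Delta\|_2^2}{ns},\qquad \beta_0=\frac{\theta Z}{n}.
\]

\begin{theorem}\label{thm:tight}
Consider a sequence of instances with fully random hash functions, $n_r=0$ and $\epsilon_l\ge1$, in which $C$ has $o(g)$ distinct values. Suppose that $L\to\infty$ and
\[
\rho_0=o(L),\qquad |\ln\rho_0|=o(L),\qquad \beta_0^2L=o(\rho_0).
\]
Then $\epsilon^*=(1+o(1))\sqrt{2\rho_0L}$, and Theorem~\ref{thm:general} attains this value.
\end{theorem}

The proof is in Appendix~\ref{app:tight}. Two cases are of particular interest.

\mypara{Distinct Values}
Take $A,B,C$ to be sets, which requires $d\ge3s$ and $s=o(g)$. The upper bound then covers all neighbors. So the best possible parameter for $\slh_s$ is
\begin{equation}\label{eq:sharp}
(2+o(1))\,\theta\sqrt{\ln(1/\delta)Z/n}.
\end{equation}
In this regime, the constant $14$ in Theorem~\ref{thm:main} can be lowered to $4+o(1)$ and no further. The hypotheses hold, for example, when $\theta$ tends to a constant in $(0,1)$, $\delta=n^{-2}$ and $Z\sim n/\ln^2n$.

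\mypara{Repeated Values}
If $A$ and $B$ each repeat one value $s$ times, then $\|\Delta\|_2^2=2s^2$, and $\epsilon^*$ is $\sqrt s$ times~\eqref{eq:sharp}. Distinctness therefore cannot be dropped from Theorem~\ref{thm:main}.

\subsection{Utility Analysis}

From the reports $Y_1,\dots,Y_{ns}$, the server computes the estimator of~\cite{OLH},
\[
\tilde h_v=\sum_i\frac{X_v(Y_i)-1/g}{p-1/g}.
\]

\begin{prop}\label{prop:var}
The estimate $\tilde h_v$ is unbiased. With $\epsilon_c$ as in Theorem~\ref{thm:main},
\[
\mathsf{Var}[\tilde h_v]\le\frac{g}{g-1}\cdot\frac{14\,s\ln(2/\delta)}{\gamma\,\epsilon_c^2}+\frac\gamma\theta h_v.
\]
\end{prop}
\begin{proof}
Let $q=1/g$. The bit $X_v$ has mean $p$ on the $h_v$ reports of $v$ and mean $q$ on all others. This gives unbiasedness and
\[
\mathsf{Var}[\tilde h_v]=\frac{ns\,q(1-q)}{(p-q)^2}+h_v\frac{1-p-q}{p-q}.
\]
Since $p-q=\theta(1-q)$ and $1-p=\gamma(1-q)$, this is at most $ns/(\theta^2(g-1))+\gamma h_v/\theta$. Now substitute $n/\theta^2=14g\ln(2/\delta)/(\gamma\epsilon_c^2)$.
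\end{proof}

\mypara{Comparison of the Methods}
Wang et al.\ choose $\gamma\approx1/3$. For such $\gamma$, the first term is within a constant factor of the variance $4s\ln(1.25/\delta)/\epsilon_c^2$ of the central Gaussian mechanism~\cite{DR}. Calibrating by group privacy or composition makes this term quadratic in $s$.

As an example, take $n=10^6$, $\delta=10^{-9}$, $g=1000$ and $e^{\epsilon_l}=2001$. Equation~\eqref{eq:old} gives $\epsilon_c\approx0.95$ for one report per user. Combined with group privacy, it gives more than $9.4$ for $s=100$. Theorem~\ref{thm:main} gives $\epsilon_c<0.64$ for every $s$.

For $s=1$ we improve on~\eqref{eq:old}, but not on the numerical bound of~\cite{SCW}. Our gain over the best known bounds is the factor of order $\sqrt s$.

\section{Defending against Collusion}\label{sec:collusion}

Wang et al.\ observe that users who collude with the server no longer contribute to the blanket. Their protocol $\mathsf{PEOS}$ therefore has the shufflers add $n_r$ secret fake reports. We analyze its ideal output $\Alg(D)$ and extend~\cite[Corollary~8]{SOLH}.

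\begin{cor}\label{cor:fake}
Add $n_r$ fake reports to $\slh_s$. Suppose that the server sees the reports of all but a fixed set of $n_h\ge1$ users. Let
\[
\mu=\frac{n_h}{Z}+\frac{n_r}{gs}.
\]
If $0<\delta\le0.01$ and $\mu\ge14\ln(2/\delta)$, then each of these $n_h$ users has $(\theta\sqrt{14\ln(2/\delta)/\mu},\ \delta)$-DP.
\end{cor}
\begin{proof}
The server's view is a post-processing of the shuffle of the remaining reports. For that shuffle, $N=\gamma n_hs+n_r=gs\mu$. The proof of Theorem~\ref{thm:main} uses $N$ only through $\mu=N/(gs)$, so it applies unchanged.
\end{proof}

Thus $14gs\ln(2/\delta)/\epsilon^2$ fake reports give $(\epsilon,\delta)$-DP for $\epsilon\le1$, even if all other users collude. Group privacy and composition both require a number quadratic in $s$. If the shufflers themselves collude with the server, only the local guarantee remains, which is $s\epsilon_l$ for a user's whole set.

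\section{Related Work}

\mypara{Privacy Amplification by Shuffling}
The first bounds appear in~\cite{cheu,EFMRTT,BBGN}. The clone analysis of~\cite{FMT21}, refined in~\cite{FMT23}, gives the right order for general LDP randomizers. Bounds for specific randomizers and their asymptotics are studied in~\cite{SCW,TL,Shvets}. These works concern a change in one record. Han and Niles-Weed~\cite{HNW} compare a shuffled sample with an i.i.d.\ sample in $\chi^2$ divergence.

\mypara{Random Allocation}
Feldman and Shenfeld~\cite{FS} study one element that is used in several random steps, and they reduce this to a composition of single uses. That setting is analogous to our case of repeated values, where orthogonality is not available.

\mypara{Other Histogram Protocols}
One can also change the protocol, for example by encoding a sparse vector in a single report~\cite{vec} or by sending separate noise messages~\cite{GGKPV,LWY}. We do not claim that the variance in Proposition~\ref{prop:var} is out of reach for such designs. Our results concern the privacy that shuffling provides for an unchanged randomizer.

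\section{Conclusions}

The privacy bound for shuffled local hashing does not deteriorate with the number of distinct values that a user reports. More generally, its leading term is governed by the Euclidean distance between histograms, with a constant that we determine in the regime of Theorem~\ref{thm:tight}. We leave open the exact constant when all users hold $s$ distinct values and $s$ is at least of order $g$. There, the truthful reports of other users may provide further cover.

\appendices

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\mypara{Step 1: Removing Common Truthful Reports}
The order of a list does not affect $\Alg$. We may therefore assume that $D$ starts with $a_1,\dots,a_k$, that $D'$ starts with $a'_1,\dots,a'_k$, and that the other $\bar n-k$ entries agree. A value $v$ occurs $(\Delta_v)_+$ times among the $a_j$ and $(-\Delta_v)_+$ times among the $a'_j$. We call the reports of these first $k$ entries \emph{changed}.

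Delete the truthful reports of the common entries. What remains is a uniformly ordered sequence $Y_1,\dots,Y_m$. It consists of the $k$ changed reports and $M$ random reports, where
\[
m=k+M,\qquad M\sim n_r+\Bin(\bar n-k,\gamma).
\]
Let $P$ and $P'$ be the laws of $(m,Y_1,\dots,Y_m)$ under $D$ and $D'$. Given $m$, the deleted reports are independent of the sequence and have the same law under both datasets. Sampling them and reshuffling is thus a single post-processing that maps $P$ to $\Alg(D)$ and $P'$ to $\Alg(D')$. It suffices to compare $P$ with $P'$.

\mypara{Step 2: Bounding the Posteriors}
Work under $P$. Let $T_j$ be the position of the $j$-th changed report, and let $\F_t=\sigma(m,Y_1,\dots,Y_t)$. For $t\le m$, define
\[
\pi_{j,t}=P[T_j=t\mid\F_{t-1}].
\]
The reports are independent given $m$ and the positions. So the conditional density of $Y_t$ with respect to $\omega$, given $\F_{t-1}$, is
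\begin{equation}\label{eq:kernel}
1+\sum_{j=1}^k\pi_{j,t}\,\varphi_{a_j}.
\end{equation}

\begin{lemma}\label{lem:post}
For each $j$,
\[
\E_P\sum_{t=1}^m\Big(\pi_{j,t}-\frac1K\Big)_+\le\frac{\nu}{e\eta K}\exp\Big(-\frac{\eta^2N}{2\nu}\Big).
\]
\end{lemma}
\begin{proof}
Apply the blanket decomposition also to the other $k-1$ changed reports. Let $I$ consist of $T_j$ and the positions of all random reports other than report $j$. Then
\[
|I|-1\sim n_r+\Bin(\bar n-1,\gamma).
\]
Let $\mathcal G$ record $m$, the set $I$, and which entry produced the report at each position outside $I$. Given $\mathcal G$, the position $T_j$ is uniform on $I$. Given also $T_j$, all reports are independent, and those at $I\setminus\{T_j\}$ have law $\omega$. Define
\[
S_t=\sum_{i\in I,\ i<t}\ell_{a_j}(Y_i)+|\{i\in I:i\ge t\}|.
\]
Given $\mathcal G$ and $T_j=i$, the likelihood of $Y_1,\dots,Y_{t-1}$ is a factor that does not depend on $i$, multiplied by $\ell_{a_j}(Y_i)$ if $i<t$ and by $1$ otherwise. Bayes' rule gives
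\[
P[T_j=t\mid\mathcal G,\F_{t-1}]=\ind{t\in I}/S_t.
\]
Hence $\E[\ind{T_j=t}S_t\mid\F_{t-1}]\le1$, and therefore
\[
\pi_{j,t}-\frac1K\le\E\Big[\ind{T_j=t}\Big(1-\frac{S_t}{K}\Big)\,\Big|\,\F_{t-1}\Big].
\]
Take positive parts, sum over $t$, and take expectations. With $S=S_{T_j}$, this yields
\begin{equation}\label{eq:S}
\E\sum_{t=1}^m(\pi_{j,t}-1/K)_+\le\E(1-S/K)_+ .
\end{equation}

Given $\mathcal G$ and $T_j$, the variable $S-1$ is a sum of $|I|-1$ independent nonnegative terms. Each term $\xi$ is either the constant $1$ or $\ell_{a_j}(Y)$ with $Y\sim\omega$. In both cases $\E\xi=1$ and $\E\xi^2\le\nu$, because $\nu\ge1$.

Put $u=\eta/\nu$ and $c=u(1-\eta/2)$, so that $0<c<u<1$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\E e^{-u\xi}\le1-c$. Averaging over $|I|$ gives
\[
\E e^{-uS}\le e^{-u}(1-c)^{n_r}(1-\gamma c)^{\bar n-1}\le e^{-cN}.
\]
Finally, $x_+\le e^{x-1}$ for all real $x$. Thus
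\[
\E(1-S/K)_+\le\frac{\E e^{u(K-S)}}{euK}\le\frac{e^{uK-cN}}{euK}.
\]
Since $uK-cN=-\eta^2N/(2\nu)$, the lemma follows from~\eqref{eq:S}.
\end{proof}

\mypara{Step 3: Truncation}
Given $m$, every history has positive probability under $P$. So $\pi_{j,t}$ is a well-defined function of $(m,Y_1,\dots,Y_{t-1})$. Let $\tilde\pi_{j,t}=\min\{\pi_{j,t},1/K\}$. Define a law $\tilde P$ by drawing $m$ as under $P$ and then drawing each $Y_t$ from the density
\[
f_t=1+\sum_j\tilde\pi_{j,t}\varphi_{a_j}.
\]
This is a probability density because $\sum_j\tilde\pi_{j,t}\le1$.

The total variation distance between $R_v$ and $\omega$ is at most $\theta$. So the distance between $f_t$ and~\eqref{eq:kernel} is at most $\theta\sum_j(\pi_{j,t}-1/K)_+$. Couple the two processes optimally at each step until they first disagree. Lemma~\ref{lem:post} then gives
\begin{equation}\label{eq:tv}
\mathrm{TV}(P,\tilde P)\le\theta\sum_j\E_P\sum_t(\pi_{j,t}-1/K)_+\le\tau.
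\end{equation}
Define $\tilde P'$ and $f'_t$ from $P'$ in the same way. Then $\mathrm{TV}(P',\tilde P')\le\tau$ as well.

\mypara{Step 4: The Loss of One Step}
Fix any history. All truncated weights lie in $[0,1/K]$, so
\[
f_t-f'_t=\frac1K\sum_vw_v\Delta_v\varphi_v\quad\text{for some }w\in[0,1]^{\Dom}.
\]
We have $-\theta\le\varphi_v\le b-\theta$, and $b\ge\theta$ because $\E_\omega\varphi_v=0$. Hence $f'_t\ge1-\theta k/K$ and $f_t-f'_t\le bk/K$. Together with~\eqref{eq:V}, this shows that $z=f_t/f'_t-1$ satisfies
\begin{equation}\label{eq:z}
-1\le z\le\beta,\quad \E_{f'_t}z=0,\quad \E_{f'_t}z^2\le\frac{V}{K(K-\theta k)}=:\rho_1.
\end{equation}

For $0<\lambda<3/\beta$, put
\[
\Psi=\lambda+\frac{\lambda^2}{2(1-\lambda\beta/3)}.
\]
We claim that for $z\in[-1,\beta]$,
\begin{equation}\label{eq:taylor}
(1+z)^{1+\lambda}\le1+(1+\lambda)z+\Psi z^2.
\end{equation}
The Taylor remainder after the linear term is $z^2$ times
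\[
\lambda(1+\lambda)\int_0^1(1-x)(1+xz)^{\lambda-1}\,dx.
\]
If $\lambda\le1$, then $(1+xz)^{\lambda-1}\le(1-x)^{\lambda-1}$, and this expression is at most $\lambda$. If $\lambda>1$, then $(1+xz)^{\lambda-1}\le e^{x(\lambda-1)\beta}$, and it is at most
\[
\lambda(1+\lambda)\sum_{i\ge0}\frac{(\lambda-1)^i\beta^i}{(i+2)!}\le\frac\lambda2+\frac{\lambda^2}{2}\sum_{i\ge0}\Big(\frac{\lambda\beta}{3}\Big)^i.
\]
Here we used $(i+2)!\ge2\cdot3^i$, and $(1+\lambda)(\lambda-1)^i\le\lambda^{i+1}$ for $i\ge1$. This proves~\eqref{eq:taylor}. By~\eqref{eq:z},
\[
\E_{f_t}(f_t/f'_t)^\lambda=\E_{f'_t}(1+z)^{1+\lambda}\le1+\rho_1\Psi.
\]

\mypara{Step 5: Summing the Losses}
The variable $m$ has the same law under $\tilde P$ and $\tilde P'$. It is a constant plus a binomial, and its mean is $N+\theta k$. Iterating the last bound gives
\[
\E_{\tilde P}(\tilde P/\tilde P')^\lambda\le\E(1+\rho_1\Psi)^m\le e^{\rho_1\Psi(N+\theta k)}=e^{\rho\Psi}.
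\]
Choose $\lambda=x/(1+\beta x/3)$ with $x=\sqrt{2L/\rho}$. Then $\lambda\epsilon-\rho\Psi=L$, and Markov's inequality gives $\tilde P[\tilde P/\tilde P'>e^\epsilon]\le e^{-L}$. By Step 3, every event $E$ satisfies
\begin{align*}
P(E)&\le e^\epsilon\tilde P'(E)+e^{-L}+\tau\\
&\le e^\epsilon P'(E)+e^{-L}+(1+e^\epsilon)\tau.
\end{align*}
The hypotheses are symmetric in $D$ and $D'$, so the reverse inequality also holds. \qed

\section{Proof of Theorem~\ref{thm:counts}}\label{app:counts}

Use $P$ and $P'$ from Step 1, and fix $m=M+k$. Expectations below are under the reference law $\omega^m$. Under this law, the columns $(X_v(Y_1),\dots,X_v(Y_m))$ with $\Delta_v\ne0$ are independent and have i.i.d.\ Bernoulli$(1/g)$ entries.

The likelihood ratio $U$ of $P$ with respect to $\omega^m$ is the average of $\prod_j\ell_{a_j}(Y_{t_j})$ over distinct positions $t_1,\dots,t_k$. It depends only on the columns with $\Delta_v>0$, so it is also the likelihood ratio of those columns. Similarly, the ratio $U'$ of $P'$ depends only on the columns with $\Delta_v<0$. Thus $U$ and $U'$ are independent, and the divergence given $m$ is $\E(U-e^\epsilon U')_+$.

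Let $U^*_v$ be the likelihood ratio of $\Bin(M,1/g)+\Bin(|\Delta_v|,p)$ with respect to $\Bin(M+|\Delta_v|,1/g)$, evaluated at an independent sample of the latter. We claim that for every convex $\Phi$,
\begin{equation}\label{eq:cx}
\E\,\Phi(U)\le\E\,\Phi\Big(\prod_{\Delta_v>0}U_v^*\Big).
\end{equation}

Order the columns with $\Delta_v>0$ and write $U=\prod_vU_v$, where $U_v$ is the conditional likelihood ratio of column $v$ given the earlier columns. Under $P$, condition on the positions of the changed reports whose value is not $v$. Column $v$ is then independent of the earlier columns. It is obtained by choosing $\Delta_v$ of the $M+\Delta_v$ remaining positions uniformly, drawing Bernoulli$(p)$ entries there, and drawing Bernoulli$(1/g)$ entries elsewhere. Its likelihood ratio depends only on the sum over those $M+\Delta_v$ positions. So this ratio has the law of $U^*_v$ under the reference measure.

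Given the earlier columns, $U_v$ is therefore a fixed convex combination of variables that each have the law of $U^*_v$. The weights are the posterior probabilities of the conditioned positions. By Jensen's inequality, for every $c\ge0$,
\[
\E[\Phi(cU_v)\mid\text{earlier columns}]\le\E\,\Phi(cU^*_v).
\]
Replacing the factors one at a time, from last to first, proves~\eqref{eq:cx}. This last step is the composition argument for dominating pairs~\cite{ZDW}.

The same claim holds for $U'$. Since $(x-e^\epsilon x')_+$ is convex in each variable,
\[
\E(U-e^\epsilon U')_+\le\E\Big(\prod_{\Delta_v>0}U^*_v-e^\epsilon\prod_{\Delta_v<0}U^*_v\Big)_+.
\]
The right side is the divergence between $Q$ and $Q'$ given $M$. Averaging over $M$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

Here $N=\gamma ns$ and $k=s$, so $\rho_0=\theta^2g\|\Delta\|_2^2/N$ and $\beta_0=\theta gs/N$. The hypotheses imply $\beta_0\to0$ and $g\to\infty$.

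\mypara{Upper Bound}
Fix $\eta\in(0,1)$. Apply Theorem~\ref{thm:general} with~\eqref{eq:Vhash} and with $L+\ln2$ in place of $L$. Since $\theta k/N\to0$, we have $\rho=(1+o(1))\rho_0/(1-\eta)^2$ and $\beta=O(\beta_0)$. Hence
\[
\epsilon=(1+o(1))\frac{\sqrt{2\rho_0L}}{1-\eta}=o(L).
\]
From $\|\Delta\|_2^2\le2s^2$ we get $N/g\ge\rho_0/(2\beta_0^2)$, so $N/(gL)\to\infty$. The prefactor in $\tau$ is $O(\beta_0)$. Thus $(1+e^\epsilon)\tau\le\delta/2$ eventually. Letting $\eta\to0$ gives the upper bound.

\mypara{Lower Bound}
We use the following consequence of Kolmogorov's exponential inequalities~\cite[Theorem~5.2.2]{Stout}. Let $W$ be a sum of independent variables, each within $c$ of its mean, and let $\sigma_W^2$ be its variance. If $x\to\infty$ and $xc/\sigma_W\to0$, then
\begin{equation}\label{eq:kolm}
\ln\Pr[W-\E W>x\sigma_W]=-(1+o(1))\,x^2/2.
\end{equation}

Fix $a\in(0,1)$ and let $J=\lceil a\sqrt{2L/\rho_0}\rceil$. The hypotheses give $J\to\infty$, $\ln J=o(L)$ and $J\beta_0\to0$. Since $\beta_0=(e^{\epsilon_l}-1)/n\ge1/n$, we also have $J=o(n)$. For $0\le j\le J$, let $D_j$ be the dataset in which $j$ users hold $A$, another $J-j$ hold $B$, and the rest hold $C$.

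Write $X_A$ for the sum of $X_v$ over $v\in A$ with multiplicity, and define $X_B$ likewise. Let
\[
\psi=(X_A-X_B)\prod_{v\in C}(1-X_v),\qquad W=\sum_{i=1}^{ns}\psi(Y_i).
\]
The statistic $W$ does not depend on the order of the reports, so it is a sum of independent terms. Under $\omega$ the bits $X_v$ are independent, and $C$ has $o(g)$ distinct values. Therefore $\E_\omega\psi=0$ and
\[
\kappa:=\E_\omega\psi^2=(1-o(1))\|\Delta\|_2^2/g.
\]

Put $\sigma^2=N\kappa$. Wherever $\psi\ne0$, we have $\ell_v=\gamma$ for all $v\in C$. A report of such a value thus contributes mean $0$ and variance $\gamma\kappa$. So $\mathsf{Var}[W]\ge(1-J/n)\sigma^2$ under every $D_j$. On the same set, the densities of all $ns$ reports sum to
\[
N+\theta g\big(jX_A+(J-j)X_B\big)\le N(1+J\beta_0).
\]
So $\mathsf{Var}[W]\le(1+J\beta_0)\sigma^2$. It follows that $\mathsf{Var}[W]=(1+o(1))\sigma^2$.

The same expression for the sum of the densities gives
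\begin{align*}
\E_{D_J}W-\E_{D_0}W&=J\theta g\kappa=(1+o(1))J\sqrt{\rho_0}\,\sigma\\
&=(a+o(1))\sqrt{2L}\,\sigma.
\end{align*}
Each term of $W$ is within $2s$ of its mean, and $s^2L/\sigma^2=(1+o(1))\beta_0^2L/\rho_0\to0$. We may therefore apply~\eqref{eq:kolm} to the event $E=\{W>\E_{D_0}W+\sqrt{2L}\,\sigma\}$. This gives
\begin{align*}
\Pr\nolimits_{D_0}[E]&=e^{-(1+o(1))L},\\
\Pr\nolimits_{D_J}[E]&=e^{-((1-a)^2+o(1))L}.
\end{align*}

The outputs on consecutive datasets $D_j$ are $(\epsilon^*,\delta)$-close. Chaining these $J$ inequalities yields
\[
\Pr\nolimits_{D_J}[E]\le e^{J\epsilon^*}\big(\Pr\nolimits_{D_0}[E]+J\delta\big)=e^{J\epsilon^*-(1+o(1))L}.
\]
Thus $J\epsilon^*\ge(2a-a^2-o(1))L$, that is,
\[
\epsilon^*\ge(1-a/2-o(1))\sqrt{2\rho_0L}.
\]
Letting $a\to0$ completes the proof. \qed

\end{document}
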